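# A Monotone and Quadratically Convergent Iteration for Z-Matrix Riccati Equations That Have a Nonnegative Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Higham proved that Newton's method increases from zero to the minimal nonnegative solution of a nonsymmetric algebraic Riccati equation whose coefficients form a nonsingular or irreducible singular M-matrix $M$. We show that an over-relaxed Newton iteration, with one derivative and four linear solves per step, has the same property and is never behind Newton's method. For every irreducible M-matrix $M$, singular or not, its weighted errors satisfy $t_{k+1}\le\min\{t_k/2,\,7\kappa t_k^2\}$ from the first step. The constant $\kappa$ is explicit and is bounded on compact sets of irreducible M-matrices, including sets that contain critical ones. No shift or null vector is used. Two-sided error bounds show that Newton's method has no such estimate. A block version converges monotonically and Q-quadratically whenever $M$ is a Z-matrix and a nonnegative solution exists. It converges R-quadratically for every quadratic vector equation that has the same sign structure and a nonnegative solution. All results are for exact arithmetic.

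**Key words.** nonsymmetric algebraic Riccati equation, M-matrix, Z-matrix, Newton's method, over-relaxation, critical case, quadratic vector equation

**AMS subject classifications.** 15A24, 15B48, 65F45, 65H10

## 1. Introduction

This paper concerns the nonsymmetric algebraic Riccati equation (NARE)

$$\mathcal R(X)=XCX-XD-AX+B=0 \tag{1.1}$$

for a real $m\times n$ matrix $X$, where $A$ and $D$ are square and

$$M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix} \tag{1.2}$$

is a Z-matrix, that is, a real matrix with no positive off-diagonal entry. Inequalities and absolute values are understood entrywise. An M-matrix is a matrix $sI-N$ with $N\ge0$ and $s$ at least the spectral radius of $N$. Matrices of order one count as irreducible.

Such equations arise in transport theory and in fluid queues, where the minimal nonnegative solution $S$ is wanted; see [7, 10]. The derivative of $-\mathcal R$ at $X$ has the matrix

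$$M_X=I\otimes(A-XC)+(D-CX)^T\otimes I .$$

The following facts are taken from [10, Thms. 1.1, 3.2, and 3.3].

**Theorem 1.1.** *Let $M$ be a nonsingular M-matrix or an irreducible singular M-matrix. Then $S$ exists, and it depends continuously on $M$ within this class. If $M$ is nonsingular, $M_S$ is a nonsingular M-matrix. If $M$ is irreducible, then $S>0$, and $A-SC$ and $D-CS$, and hence $M_S$, are irreducible M-matrices.*

We call the smallest real eigenvalue $\gamma\ge0$ of $M_S$ the *gap*. The case $\gamma=0$ is called *critical*.

Guo and Higham [10, Thm. 2.3] showed that, under the hypothesis of Theorem 1.1, the Newton iterates $N_k$ with $N_0=0$ exist and increase to $S$. This removed a positivity assumption from [7, 12]. Guo extended the result to the Newton–Shamanskii method [8]. He also extended it to singular M-matrices for which $Mv\ge0$ for some $v>0$ and zero is a simple eigenvalue of $\operatorname{diag}(I,-I)M$ [9].

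Poloni [17] treated Newton's method for the quadratic vector equation

$$\mathcal R(X)=B-\mathcal AX+X*X=0 . \tag{1.3}$$

For us, $B\ge0$, $\mathcal A$ is any Z-matrix, and $*$ is a bilinear map with nonnegative coefficients. The NARE is the case $\mathcal AX=AX+XD$, $U*V=UCV$. For positive polynomial systems, Esparza, Kiefer, and Luttenberger [3] proved that Newton's method eventually gains one bit per step in the strongly connected case. They also gave reducible systems in $r$ unknowns that need at least $2^{r-1}$ steps per bit. Further bounds of linear type are in [19].

The quadratic convergence of Newton's method deteriorates as $\gamma\to0$ and is lost at $\gamma=0$. The usual remedy is the shift of [13], which has been combined with logarithmic reduction [10], with doubling [11], and, for the transport equation, with Newton's method [2]. It requires $M$ to be singular. Iannazzo and Poloni [14] therefore identify the nonsingular, nearly critical case as the hardest one, and treat it by first computing an invariant subspace. A two-step Newton method for the transport equation, including its singular case, is analyzed in [16].

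Another remedy is over-relaxation. A double Newton step for the NARE was proposed in [12], and a relaxed Newton method for matrix polynomial equations was studied in [18]. For general equations with an exactly singular root, local acceleration results are due to Griewank [6] and Kelley [15], among others. Kelley's scheme, which lengthens the second of two steps taken with the same derivative, is the closest to ours. We use that idea, but determine the length from a sign condition on a third step. Our results are as follows.

- Under the hypothesis of Theorem 1.1, the new iterates satisfy $N_k\le X_k\le X_{k+1}\le S$ and converge to $S$ (Theorem 2.4).
- If $M$ is an irreducible M-matrix, they obey a global quadratic error bound that does not deteriorate as $\gamma\to0$. On a compact set of such matrices, $\log_2\log_2(1/\epsilon)+O(1)$ steps give entrywise relative error $\epsilon$ (Theorem 3.4). Newton's method needs at least $\log_2\min\{1/\epsilon,1/\gamma\}-O(1)$ steps (Theorem 3.3).
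- If $M$ is any Z-matrix for which (1.1) has a nonnegative solution, a block version converges monotonically and Q-quadratically, with a constant depending on $M$. For any equation (1.3) with a nonnegative solution, it converges monotonically and R-quadratically (Theorem 4.3).

The last result makes no assumption on irreducibility or on the null space of the derivative at $S$.

## 2. Convergence of an over-relaxed Newton iteration

We work with (1.3), which is needed in section 4. Linear maps are identified with their matrices, and subscripts $p,q$ denote positions of entries. Put $M_XV=\mathcal AV-X*V-V*X$. This is a Z-matrix when $X\ge0$, and

$$\mathcal R(X+V)=\mathcal R(X)-M_XV+V*V. \tag{2.1}$$

For any $W$, and $E=W-X$, we have

$$M_XV=M_WV+E*V+V*E,\qquad M_XE=\mathcal R(X)-\mathcal R(W)+E*E. \tag{2.2}$$

We use the following consequences of the Perron–Frobenius theorem [1].

**Lemma 2.1.**

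(a) *A nonsingular M-matrix has a nonnegative inverse.*

(b) *The smallest real eigenvalue $\gamma$ of an irreducible Z-matrix is simple and has positive left and right eigenvectors. The matrix is an M-matrix if and only if $\gamma\ge0$, and a nonsingular M-matrix if and only if $\gamma>0$.*

(c) *Let $H$ be an M-matrix and $H'\ge H$ a Z-matrix. If $H$ is nonsingular, or if $H$ is irreducible and $H'\ne H$, then $H'$ is a nonsingular M-matrix.*

(d) *The proper principal submatrices of an irreducible M-matrix are nonsingular M-matrices.*

One step of the iteration maps $X$ to $X_+$ as follows.

**Algorithm 2.2.** *If $\mathcal R(X)=0$, set $X_+=X$. Otherwise solve*

$$\begin{aligned}
M_XG_1&=\mathcal R(X), & M_XG_2&=G_1*G_1,\\
M_XG_3&=G_1*G_2+G_2*G_1,\qquad & M_XG_4&=G_2*G_2 .
\end{aligned}$$

*If $G_2=0$, set $\sigma=1$. If not, let $\sigma$ be the smallest $s>0$ for which*

$$F(s)=(1-s)G_2+sG_3+s^2G_4$$

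*vanishes in some position where $G_2$ is positive. Set*

$$X_+=X+G_1+G_2+\sigma G_3+\sigma^2G_4 .$$

Here $G_1$ is the Newton correction and $G_2$ is a second correction with the same derivative. If $G_2$ is multiplied by $s$, the third correction is $F(s)$. Thus $s=1$ gives a Newton–Shamanskii step [8], and we increase $s$ until an entry of the third correction reaches zero.

Finding $\sigma$ takes one scalar quadratic equation per entry. For the NARE, the four linear systems are Sylvester equations with the same coefficients $A-XC$ and $D-CX$, so they share one pair of Schur decompositions. For $m=n$, a step costs about $100n^3$ flops, against about $60n^3$ for a Newton step.

We compare the iterates with a fixed $W$ such that

$$W\ge0,\qquad \mathcal R(W)\le0,\qquad M_W\text{ is a nonsingular or an irreducible M-matrix}. \tag{2.3}$$

The main example is $W=S$ in Theorem 1.1. Call $X$ *admissible* if $0\le X\le W$ and $\mathcal R(X)\ge0$. The zero matrix is admissible. We write

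$$E=W-X,\qquad E_+=W-X_+,\qquad Y=G_1+\sigma G_2,\qquad F=F(\sigma),$$

with all $G_i=0$ and $\sigma=1$ when $\mathcal R(X)=0$. Then $X_+=X+Y+F$.

**Lemma 2.3.** *Assume (2.3), and let $X$ be admissible. If $\mathcal R(X)\ne0$, then $M_X$ is a nonsingular M-matrix. Algorithm 2.2 is well defined, $X+G_1$ and $X_+$ are admissible, and $X\le X+G_1\le X_+$. Moreover,*

$$0\le Y\le E,\qquad F\ge0,\qquad M_XE_+\ge0, \tag{2.4}$$

$$M_XF=\mathcal R(X+Y)=Y*Y-\sigma\,G_1*G_1 . \tag{2.5}$$

*Proof.* If $\mathcal R(X)=0$, the assertions follow from (2.2). Let $\mathcal R(X)\ne0$.

By (2.2), $M_X\ge M_W$. If $M_X$ were not a nonsingular M-matrix, Lemma 2.1(c) would show that it equals $M_W$ and is irreducible and singular. Applying its positive left null vector to the second identity in (2.2) would then give $\mathcal R(X)=0$. Hence $M_X$ is a nonsingular M-matrix, and all $G_i\ge0$.

Put $Y_s=G_1+sG_2$ for $s\ge0$. From (2.1), (2.2), and the definition of the $G_i$,

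$$M_XF(s)=Y_s*Y_s-s\,G_1*G_1=\mathcal R(X+Y_s),$$

$$M_X(E-G_1)=E*E-\mathcal R(W), \tag{2.6}$$

$$M_X\big(E-Y_s-F(s)\big)=E*E-Y_s*Y_s-\mathcal R(W). \tag{2.7}$$

By (2.6), $G_1\le E$. Since $\mathcal R(X+G_1)=G_1*G_1$, the point $X+G_1$ is admissible. If $G_2=0$, then $Y=G_1\le E$ and $F=0$.

If $G_2\ne0$, let $\bar s\ge0$ be the largest $s$ with $Y_s\le E$. There is a position $q$ with $(G_2)_q>0$ and $(E-Y_{\bar s})_q=0$. By (2.7), $F(\bar s)\le E-Y_{\bar s}$, so

$$F(\bar s)_q\le0<F(0)_q .$$

Thus $\sigma$ exists and $\sigma\le\bar s$, which gives $Y\le E$. In positions where $G_2$ is positive, $F\ge0$ by the choice of $\sigma$. In the other positions, $F=\sigma G_3+\sigma^2G_4\ge0$.

In both cases, (2.7) with $s=\sigma$ gives $M_XE_+\ge0$, and hence $X_+\le W$. Finally, $M_X(Y+F)=\mathcal R(X)+Y*Y$, so (2.1) yields

$$\mathcal R(X_+)=(Y+F)*(Y+F)-Y*Y\ge0. \qquad\square$$

The next proof uses the monotonicity of the Newton map, as in [3, Lem. 4.9].

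**Theorem 2.4.** *Let $M$ be a nonsingular M-matrix or an irreducible singular M-matrix. Then the sequence $X_0=0$, $X_{k+1}=(X_k)_+$ for (1.1) is well defined, satisfies $N_k\le X_k\le X_{k+1}\le S$ for all $k$, and converges to $S$.*

*Proof.* Apply Lemma 2.3 with $W=S$. All $X_k$ and $N_k$ are admissible, and $X_k$ increases to a limit $X_*\le S$. At step $k$ we have $\mathcal R(X_k)=M_{X_k}G_1$ with $0\le G_1\le X_{k+1}-X_k$. Hence $\mathcal R(X_*)=0$, and $X_*=S$ by minimality.

Suppose that $N_k\le X_k$. If $\mathcal R(N_k)=0$, then $N_{k+1}=N_k\le X_{k+1}$. Otherwise put $V=X_k+G_1-N_k\ge G_1$. By (2.1),

$$M_{N_k}V=\mathcal R(N_k)-G_1*G_1+V*V\ge\mathcal R(N_k).$$

So $V\ge N_{k+1}-N_k$, and $N_{k+1}\le X_k+G_1\le X_{k+1}$. $\square$

## 3. Error analysis in the irreducible case

In this section we assume that (2.3) holds, that $M_W$ is irreducible, and that $*$ is not the zero map. Let $\gamma\ge0$ be the smallest real eigenvalue of $M_W$. Choose $\Omega>0$ and a linear functional $\ell$ with positive coefficients such that

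$$M_W\Omega=\gamma\Omega,\qquad \ell(M_WV)=\gamma\,\ell(V)\quad\text{for all }V.$$

Define

$$\operatorname{hi}(V)=\max_pV_p/\Omega_p,\qquad \operatorname{lo}(V)=\min_pV_p/\Omega_p .$$

We scale $\Omega$ so that $\operatorname{hi}(\Omega*\Omega)=1$, and then $\ell$ so that $\ell(\Omega)=1$. Thus

$$\Omega*\Omega\le\Omega,\qquad c:=\ell(\Omega*\Omega)\in(0,1].$$

For the NARE with an irreducible M-matrix $M$, we always take $W=S$. Let $a$ and $b$ be positive eigenvectors of $A-SC$ and $(D-CS)^T$. Since $C\ne0$,

$$\Omega=\frac{ab^T}{b^TCa},\qquad \Omega*\Omega=\Omega,\qquad c=1. \tag{3.1}$$

This direction appears in [5], where $S+\gamma\Omega$ is shown to be a second solution when $\gamma>0$. Measuring Newton errors against a Perron vector is the technique of [3].

The matrix $T=M_W-\gamma I$ is an irreducible singular M-matrix. Let the subscript $[q]$ indicate deletion of position $q$ from a vector, or of row and column $q$ from a matrix. By Lemma 2.1(d), we may define

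$$\kappa=\max_q\,\max_{p\ne q}\ \big(T_{[q]}^{-1}\Omega_{[q]}\big)_p\big/\Omega_p , \tag{3.2}$$

with $\kappa=0$ if there is only one unknown. This is the largest mean hitting time of the Markov chain with generator $-\operatorname{diag}(\Omega)^{-1}T\operatorname{diag}(\Omega)$. It is finite whether or not $\gamma=0$. The algorithm uses none of these quantities.

For admissible $X$, put

$$t=\operatorname{hi}(E),\qquad \nu=\kappa(\gamma+2t),\qquad \mathcal C=\{V\ge0:\ M_XV\ge0\}.$$

The maximum principle shows that all members of $\mathcal C$ are nearly parallel when $\nu$ is small.

**Lemma 3.1.**

(a) *If $TV\ge-\mu\Omega$ with $\mu\ge0$, then $\operatorname{hi}(V)-\operatorname{lo}(V)\le\kappa\mu$.*

(b) *If $V\in\mathcal C$, then $\operatorname{lo}(V)\ge(1-\nu)\operatorname{hi}(V)$.*

(c) *If $\nu<1$ and $U,V\in\mathcal C$ agree in one position, then $V\ge(1-\nu)^2U$.*

*Proof.* (a) The vector $U=\operatorname{hi}(V)\Omega-V\ge0$ vanishes in some position $q$, and $TU\le\mu\Omega$. Hence $T_{[q]}U_{[q]}\le\mu\Omega_{[q]}$. Since $T_{[q]}^{-1}\ge0$, we obtain $U\le\kappa\mu\Omega$.

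(b) By (2.2),

$$TV=M_XV-\gamma V-E*V-V*E\ge-(\gamma+2t)\operatorname{hi}(V)\,\Omega,$$

and (a) applies.

(c) The common entry gives $\operatorname{hi}(V)\ge\operatorname{lo}(U)$. Using (b) twice, we get $\operatorname{lo}(V)\ge(1-\nu)^2\operatorname{hi}(U)$. $\square$

The next lemma is the central estimate. It gains a factor of order $\nu$ from each of two applications of Lemma 3.1(c). The second application is possible because $F$ has a zero entry.

**Lemma 3.2.** *Let $X$ be admissible with $\nu<1$. Put $d=(1-\nu)\operatorname{hi}(E_+)$ and $\delta=-\ell(\mathcal R(W))\ge0$. Then*

$$\gamma d+cd^2\le8c\,\nu^2t^2+\delta . \tag{3.3}$$

*Proof.* We first show that

$$\ell\big(\mathcal R(X+Y)\big)\le8c\,\nu^2t^2. \tag{3.4}$$

This is trivial if $\mathcal R(X)=0$, so let $\mathcal R(X)\ne0$. The vectors $G_1$, $G_2$, and $Y$ lie in $\mathcal C$. Since $G_1\ne0$, Lemma 3.1(b) gives $G_1>0$. Then $G_1*G_1\ne0$, and in the same way $G_2>0$. By the definition of $\sigma$, we have $F_q=0$ for some $q$.

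Let $\lambda=\min_pY_p/(G_1)_p$. Then $\lambda G_1$ and $Y$ agree in one position, so

$$(1-\nu)^2Y\le\lambda G_1\le Y .$$

Since $Y\le E\le t\Omega$, the vector $P=Y*Y-\lambda^2\,G_1*G_1$ satisfies

$$0\le P\le\big(1-(1-\nu)^4\big)\,Y*Y\le4\nu t^2\,\Omega*\Omega . \tag{3.5}$$

By (2.5), $F=U-V$, where

$$U=M_X^{-1}P\in\mathcal C,\qquad V=(\sigma-\lambda^2)G_2 .$$

From $V_q=U_q\ge0$ and $G_2>0$ we get $\sigma\ge\lambda^2$, so $V\in\mathcal C$. Lemma 3.1(c) now gives

$$F\le\big(1-(1-\nu)^2\big)U\le2\nu U .$$

By (2.2), the linear functional

$$Q\mapsto\ell(M_XQ)=\gamma\,\ell(Q)+\ell(E*Q+Q*E)$$

preserves order. Therefore

$$\ell\big(\mathcal R(X+Y)\big)=\ell(M_XF)\le2\nu\,\ell(M_XU)=2\nu\,\ell(P),$$

and (3.5) gives (3.4).

Now put $\Delta=E-Y$. By (2.4), $E_+\in\mathcal C$, so $\Delta=E_++F\ge E_+\ge d\Omega$. Expanding about $W$ gives

$$\mathcal R(X+Y)=\mathcal R(W)+M_W\Delta+\Delta*\Delta .$$

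Hence $\ell(\mathcal R(X+Y))\ge-\delta+\gamma d+cd^2$, and (3.3) follows from (3.4). $\square$

### 3.1. Newton's method

Assume now that $\mathcal R(W)=0$, and let $X$ be admissible with $\mathcal R(X)\ne0$. Then $t>0$. By (2.6), the error $E'=E-G_1$ after a Newton step solves $M_XE'=E*E$. Define

$$\psi(t)=\frac{t^2}{\gamma+2t}\quad(t>0),\qquad\psi(0)=0 .$$

This function is increasing, and $\psi(t)\le t/2$. With $t'=\psi(t)$, the inequalities $\Omega\ge E/t$ and $E*E\le t^2\Omega$ give

$$\begin{aligned}
M_X(t'\Omega-E')&=\gamma t'\Omega+t'(E*\Omega+\Omega*E)-E*E\\
&\ge\gamma t'\Omega-(1-2t'/t)\,E*E\\
&\ge(\gamma t'-t^2+2tt')\,\Omega=0 .
\end{aligned}$$

Thus

$$\operatorname{hi}(E')\le\psi(\operatorname{hi}(E)). \tag{3.6}$$

For the NARE, suppose that $s=\operatorname{lo}(E)>0$. Then $\Omega\le E/s$, and $E*E\ge s^2\Omega$ by (3.1). The same computation, with $s$ in place of $t$ and both inequalities reversed, gives

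$$\operatorname{lo}(E')\ge\psi(\operatorname{lo}(E)). \tag{3.7}$$

Since $1+\gamma/\psi(t)=(1+\gamma/t)^2$, the $k$th iterate of $\psi$ is

$$\psi_k(t)=\frac{\gamma}{(1+\gamma/t)^{2^k}-1}\quad(\gamma>0),\qquad \psi_k(t)=2^{-k}t\quad(\gamma=0).$$

**Theorem 3.3.** *Let $M$ be an irreducible M-matrix, and put $s_0=\operatorname{lo}(S)>0$ and $t_0=\operatorname{hi}(S)$. Then the following hold for all $k\ge0$.*

(a) $\psi_k(s_0)\,\Omega\le S-N_k\le\psi_k(t_0)\,\Omega$.

(b) *If $\gamma=0$, the double Newton step satisfies*

$$|2N_{k+1}-N_k-S|\le(t_0-s_0)(2\kappa t_0)^k\,2^{-k(k-1)/2}\,\Omega .$$

*Proof.* Part (a) follows by induction from (3.6) and (3.7). The lower bound gives $N_k<S$, so $\mathcal R(N_k)\ne0$ at each step.

For (b), let $E=S-N_k$, $s=\operatorname{lo}(E)$, $t=\operatorname{hi}(E)$, and $w_k=t-s$. Both $E$ and $2E'$ lie between $s\Omega$ and $t\Omega$. Hence

$$|2N_{k+1}-N_k-S|=|E-2E'|\le w_k\Omega .$$

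Also,

$$TE'=E*E-E*E'-E'*E\ge-(t^2-s^2)\Omega .$$

By Lemma 3.1(a) and part (a), $w_{k+1}\le2\kappa t\,w_k\le2\kappa t_02^{-k}w_k$. The result follows by induction. $\square$

As long as $2^k\gamma\le s_0$, part (a) and the inequality $e^x-1\le2x$ on $[0,1]$ give

$$S-N_k\ge2^{-k-1}(s_0/t_0)\,S. \tag{3.8}$$

So for about $\log_2(s_0/\gamma)$ steps, the relative error of every entry of $N_k$ is at least of order $2^{-k}$.

### 3.2. The over-relaxed iteration

We keep the assumptions of section 3.1 and put $t_+=\operatorname{hi}(E_+)$ and $h=\kappa t^2$. Since $E_+\le E'$, (3.6) gives $t_+\le\psi(t)$. We distinguish two cases.

If $\nu\ge1/7$, then $t_+\le\psi(t)=h/\nu\le7h$.

If $\nu<1/7$, we apply Lemma 3.2 with $\delta=0$. Dividing by $c\le1$ gives

$$\gamma d+d^2\le8\nu^2t^2=8h\,\kappa(\gamma+2t)^2 .$$

Now $\kappa(\gamma+2t)^2=\kappa\gamma(\gamma+4t)+4h\le2\nu\gamma+4h$. Therefore

$$\gamma d+d^2\le16\nu\gamma h+32h^2\le\gamma(6h)+(6h)^2 .$$

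It follows that $d\le6h$, and so $t_+=d/(1-\nu)\le7h$.

In both cases,

$$t_+\le\min\{\psi(t),\,7\kappa t^2\}. \tag{3.9}$$

This estimate does not use (3.1), so it holds for (1.3) under the stated assumptions. For the NARE it gives our main result.

**Theorem 3.4.** *Let $M$ be an irreducible M-matrix, singular or nonsingular. Let $X_k$ be as in Theorem 2.4, and put $t_k=\operatorname{hi}(S-X_k)$ and $s_0=\operatorname{lo}(S)$.*

(a) *For all $k\ge0$,*

$$t_{k+1}\le\min\{\psi(t_k),\,7\kappa t_k^2\}\le\min\{t_k/2,\,7\kappa t_k^2\}.$$

(b) *Let $k_0$ be the least nonnegative integer with $2^{k_0}\ge14\kappa t_0$, and let $0<\epsilon<1$. Then $0\le S-X_k\le\epsilon S$ for all*

$$k\ge k_0+\log_2\log_2\frac{2t_0}{s_0\epsilon}.$$

(c) *For fixed $m$ and $n$, the numbers $\kappa$, $t_0$, $1/s_0$, and $k_0$ are bounded on every compact set of irreducible M-matrices.*

*Proof.* If $\mathcal R(X_k)=0$, then $X_k=X_{k+1}=S$ and (a) is trivial. Otherwise (a) is (3.9).

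By (a), $7\kappa t_{k_0}\le1/2$, and then

$$t_{k_0+j}\le t_{k_0}(7\kappa t_{k_0})^{2^j-1}\le2^{1-2^j}t_0\qquad(j\ge1).$$

Since $\Omega\le S/s_0$, part (b) follows.

For (c), $S$ and $M_S$ are continuous in $M$ by Theorem 1.1. The eigenvalue $\gamma$ is simple, so $\gamma$ and the normalized positive eigenvector $\Omega$ are continuous. The matrices $T_{[q]}$ are continuous and nonsingular. Hence $\kappa$, $t_0$, and $s_0>0$ are continuous. $\square$

A small example illustrates the two theorems. Let $m=n=2$ and

$$A=C=D=I,\qquad B=\xi\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad 0<\xi\le1 .$$

Then $M$ is an irreducible M-matrix, and it is nonsingular unless $\xi=1$. We have $S=I-(I-B)^{1/2}$ and $\gamma=2\sqrt{1-\xi}$, and all entries of $\Omega$ equal $1/2$. The largest entries of $S$ are the off-diagonal ones, which equal $\omega=(\sqrt{1+\xi}-\sqrt{1-\xi})/2$. So $t_0=2\omega$.

The chain in (3.2) moves on a cycle of length four, with rate $\omega$ in each direction, so $\kappa=2/\omega$. Thus $k_0=6$ for every $\xi$, while the slow phase (3.8) of Newton's method becomes arbitrarily long as $\xi\to1$.

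All iterates are polynomials in $B$ and can be computed from their two eigenvalues. For $\xi=1$, the errors $\|S-X_k\|_\infty$ for $k=1,2,3$ are approximately $0.30$, $0.013$, and $7\times10^{-7}$. Newton's method has $\|S-N_k\|_\infty=2^{-k}$.

## 4. Equations with a nonnegative solution

We now assume only that (1.3) has a nonnegative solution. For the NARE, $M$ is any Z-matrix with this property. The decomposition into strongly connected components used below is due to Etessami and Yannakakis [4]. The removal of zero entries is as in [3, 17], and the square-root propagation of errors between components is familiar from [3, 19].

Choose $\tau>0$ with $\tau I-\mathcal A\ge0$. The map $X\mapsto X+\mathcal R(X)/\tau$ has nonnegative coefficients. Its iterates from zero increase, and they stay below every $W\ge0$ with $\mathcal R(W)\le0$. Their limit is therefore the minimal nonnegative solution $S$, and

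$$W\ge0,\quad\mathcal R(W)\le0\quad\Longrightarrow\quad S\le W. \tag{4.1}$$

The support of each iterate determines that of the next. Hence the support of $S$ is reached after at most as many iterations as there are unknowns. This determines, without knowledge of the values of $S$, the graph that has an edge $p\to q$ when $p\ne q$ and $(M_S)_{pq}<0$.

We shall use repeatedly that, for $X\ge0$, the entry $\mathcal R(X)_p$ is nondecreasing in every $X_q$ with $q\ne p$.

If $S_p=0$, then $0=\mathcal R(S)_p$ is a sum of nonnegative terms. An edge $p\to q$ with $S_q>0$ would make one of these terms positive. So on each strongly connected component, $S$ is either positive or zero. We fix the unknowns in the zero components at zero. The corresponding entries of $\mathcal R(X)$ vanish for all $0\le X\le S$.

The other components are called *blocks*. Number them $1,\dots,r$ so that no edge leads to a later block. For $0\le X\le S$ and $p\ne q$, we have $(M_S)_{pq}\le(M_X)_{pq}\le0$. Hence block $j$ of $\mathcal R(X)$ involves only blocks $1,\dots,j$ of $X$. Let $H_j$ be the $j$th diagonal block of $M_S$, and let $S^{(j)}$ be block $j$ of $S$.

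**Lemma 4.1.** *Each $H_j$ is an irreducible M-matrix. If $H_j$ is singular, the restriction of $*$ to block $j$ is not the zero map.*

*Proof.* By construction, $H_j$ is an irreducible Z-matrix. Let $\gamma_j$ be its smallest real eigenvalue, and let $V$ be a corresponding positive eigenvector, extended by zero outside the block. For small $\epsilon>0$ we have $S-\epsilon V\ge0$. Outside block $j$, $\mathcal R(S-\epsilon V)\le\mathcal R(S)=0$. In block $j$,

$$\mathcal R(S-\epsilon V)=\epsilon\gamma_jV+\epsilon^2\,V*V .$$

If $\gamma_j<0$, or if $\gamma_j=0$ and the restriction of $*$ vanishes, this is nonpositive for small $\epsilon$. That contradicts (4.1). $\square$

Given $0\le X\le S$, the *$j$th block equation* is block $j$ of (1.3), with all unknowns outside the block frozen at their values in $X$. It again has the form (1.3), with a nonnegative constant term and a Z-matrix as its linear part.

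**Algorithm 4.2.** *Set $X_0=0$. To obtain $X_{k+1}$ from $X_k$, update the blocks in the order $j=1,\dots,r$. Block $j$ is updated by one step of Algorithm 2.2 for the $j$th block equation, formed with the current values of the other blocks.*

**Theorem 4.3.** *Suppose that (1.3) has a nonnegative solution. Then Algorithm 4.2 is well defined, $X_k\le X_{k+1}\le S$ for all $k$, and the following hold with constants that depend on the equation.*

(a) *There are $K>0$ and $0<\theta<1$ such that $\|S-X_k\|\le K\theta^{2^k}$ for all $k$.*

(b) *For the NARE (1.1) with a Z-matrix $M$, there is $K>0$ such that $\|S-X_{k+1}\|\le K\|S-X_k\|^2$ for all $k$.*

*Proof.* We use the maximum norm. Suppose that the current iterate satisfies $0\le X\le S$ and $\mathcal R(X)\ge0$, as $X_0$ does. In the $j$th block equation, take $W=S^{(j)}$.

The frozen values are at most those of $S$. Thus the residual at $W$ is nonpositive, and the matrix $M_W$ of the block equation is a Z-matrix with $M_W\ge H_j$. By Lemmas 4.1 and 2.1(c), either $M_W=H_j$ or $M_W$ is a nonsingular M-matrix. So (2.3) holds.

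By Lemma 2.3, the update is well defined. It does not decrease block $j$, keeps it below $S^{(j)}$, and leaves its residual nonnegative. It cannot decrease the other residual entries. The assumed properties are therefore preserved, and the iterates increase to a limit. As in Theorem 2.4, the residual of block $j$ just before its update tends to zero. The limit is thus a solution, and it equals $S$ by (4.1).

We next estimate the error in a fixed block $j$. Let $\epsilon_k$ be the norm of block $j$ of $S-X_k$. Let $\eta_k$ be the largest such norm over the earlier blocks, with $\eta_k=0$ if $j=1$. Both tend to zero. For the block equation used in passing from $X_k$ to $X_{k+1}$,

$$\mathcal R(W)=O(\eta_{k+1}),\qquad M_W=H_j+O(\eta_{k+1}). \tag{4.2}$$

Suppose first that $H_j$ is nonsingular. The matrices $M_X^{-1}$ of the block equations then converge to $H_j^{-1}$. Identity (2.6), which also holds when the residual is zero, gives

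$$\epsilon_{k+1}=O(\epsilon_k^2+\eta_{k+1}). \tag{4.3}$$

Suppose next that $H_j$ is singular. For large $k$ the matrix $M_W$ is irreducible, and by Lemma 4.1 the assumptions at the start of section 3 hold. The quantities $\Omega$, $\ell$, $c$, and $\kappa$ converge to those of $H_j$. Since zero is a simple eigenvalue of $H_j$, (4.2) gives $\gamma=O(\eta_{k+1})$. Hence $\nu=O(\epsilon_k+\eta_{k+1})$ tends to zero, and $\delta=O(\eta_{k+1})$. Lemma 3.2 gives $d\le\sqrt8\,\nu t+\sqrt{\delta/c}$, and so

$$\epsilon_{k+1}=O\big(\epsilon_k^2+\eta_{k+1}^{1/2}\big). \tag{4.4}$$

We prove (a) by induction on $j$. Suppose that $\eta_k=O(\theta^{2^k})$ with $0<\theta<1$. By (4.3) or (4.4), there is $K\ge1$ such that

$$\epsilon_{k+1}\le K\big(\epsilon_k^2+\theta^{2^k}\big)$$

for large $k$. Then $y_k=2K\max\{\epsilon_k,\theta^{2^{k-1}}\}$ satisfies $y_{k+1}\le y_k^2$ for large $k$, and $y_k\to0$. Hence $\epsilon_k=O(\tilde\theta^{2^k})$ for some $\tilde\theta<1$. This proves (a).

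For (b), the graph of $M_S$ is the Cartesian product of the graphs of $A-SC$ and $(D-CS)^T$. Its components are therefore rectangles $I\times J$, where $I$ and $J$ are components of these two graphs. Each block equation is a NARE with quadratic coefficient $C_{JI}$.

Let $I\times J$ be a block for which $H_j$ is singular. Then $C_{JI}\ne0$ by Lemma 4.1. We claim that its equation involves no other block. The nonconstant terms of this equation have the forms

$$A_{II'}X_{I'J},\qquad X_{IJ'}D_{J'J},\qquad X_{IJ'}C_{J'I'}X_{I'J},$$

where $I'$ and $J'$ range over components. Consider a term that is not identically zero for $0\le X\le S$. Then $S$ is positive on each rectangle of $X$ that occurs in it.

If the term contains $X_{I'J}$ with $I'\ne I$, then $A_{II'}\ne0$ or $S_{IJ'}C_{J'I'}\ne0$. In either case $(A-SC)_{II'}\ne0$. Moreover $S_{I'J}C_{JI}\ne0$, so $(A-SC)_{I'I}\ne0$. This is impossible for distinct components.

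If the term contains $X_{IJ'}$ with $J'\ne J$, the same reasoning gives $(D-CS)_{J'J}\ne0$. Since $C_{JI}S_{IJ'}\ne0$, we also have $(D-CS)_{JJ'}\ne0$, which is again impossible. The claim follows.

For such a block, the error terms in (4.2) vanish, and (4.4) becomes $\epsilon_{k+1}=O(\epsilon_k^2)$. All other blocks satisfy (4.3). Induction on $j$ now gives the inequality in (b) for large $k$. Enlarging $K$ covers the remaining values of $k$, because $X_k=S$ implies $X_{k+1}=S$. $\square$

## 5. Conclusions

Choosing the over-relaxation factor by a sign condition preserves the global monotone convergence that Guo and Higham established for Newton's method. For irreducible M-matrices, it also gives a quadratic error bound that is uniform across the critical case, whether or not $M$ is singular. In block form, the iteration converges Q-quadratically for every NARE with a Z-matrix and a nonnegative solution, and R-quadratically for the corresponding quadratic vector equations.

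Two limitations remain. The constant $\kappa$ can be large when $M$ is nearly reducible, and the constants in Theorem 4.3 are not explicit. Also, we have not analyzed rounding errors. Since the iteration does not exploit singularity of $M$, the perturbation theory of [10] suggests that its attainable accuracy near the critical case is of the order of the square root of the unit roundoff.
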